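# Sharp Efficiency Bounds for High-Dimensional Q-Learning in the Presence of Nonrespondents

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Patients with zero treatment effect make the Q-learning recursion nondifferentiable, and regular estimation and efficiency theory are usually considered unavailable in their presence. We develop such a theory for the correctly specified multi-stage linear model. A coefficient, or the optimal value, has a regular estimator if and only if some instrument balances the nonrespondents. This condition can hold when nonrespondents are common. When many irrelevant tailoring variables are present and no minimum signal is assumed, the local problem becomes convex and its target becomes linear. This yields exact constants for minimax estimation and for honest one-sided confidence bounds, valid over all procedures. For discrete tailoring variables, an infinite constant changes the rate from $n^{-1/2}$ to $(s\log p/n)^{1/2}$, where $s$ of the $p$ coefficients are nonzero. We propose balanced Q-learning, which is honest over the whole sparse model and attains every finite constant under margin and approximation conditions. Under positivity, the constant for lower confidence bounds on the optimal value is always finite.

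**KEYWORDS:** Efficiency bound; Exceptional law; Honest confidence bound; Q-learning; Value function inference

## 1. Introduction

A dynamic treatment regime chooses each treatment from the history of the patient. Q-learning estimates the best regime by a backward sequence of regressions, in which the maximized fit from one stage enters the response of the preceding stage. With two treatments, the maximum contains the absolute value of the treatment effect. It is therefore nondifferentiable for nonrespondents, whose effect is zero. Robins (2004) called laws with nonrespondents exceptional and showed that standard inference fails at them.

Several remedies are available. One is to threshold or penalize small estimated effects (Chakraborty, Murphy, and Strecher 2010; Moodie and Richardson 2010; Song et al. 2015). Zhu, Zeng, and Song (2019) carried this approach to ultra-high dimension, assuming correct linear Q-functions, a minimum signal, and second-stage sparsity $o(n^{1/4})$. In fixed dimension, Laber et al. (2014) constructed intervals that tolerate local perturbations by being conservative. For the optimal value, Luedtke and van der Laan (2016), Shi, Lu, and Song (2020), and Whitehouse et al. (2026) obtained normal limits under margin conditions. Xu and Guo (2025) proved single-stage optimality within a class of asymptotically linear estimators.

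These results do not say how well any method can do. A nondifferentiable functional of a smooth model has no regular estimator (van der Vaart 1991; Hirano and Porter 2012), and this is commonly taken to rule out standard efficiency theory at exceptional laws; see, for example, Whitehouse et al. (2026). To our knowledge, no sharp bound over all procedures has been available for high-dimensional Q-learning at such laws.

We obtain these bounds from two observations. First, a correct linear Q-function implies more moment equations than least squares uses, and the additional equations can cancel the absolute value. Theorem 2 characterizes when this is possible. Second, a treatment effect can be hidden among many irrelevant covariates. A hidden effect averages out for respondents, but for nonrespondents it raises the optimal reward. These perturbations enlarge the nonconvex set of local alternatives to a convex cone on which the target is linear. Theorems 3 and 4 give the resulting bounds and show that they are attained.

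Several tools are borrowed. Instruments for sequential moment restrictions go back to Chamberlain (1992). Our balancing condition resembles the range condition of Severini and Tripathi (2012), and treatment-by-covariate interactions were used as instruments by Ten Have et al. (2007). Bounds over cones and convex sets were studied by van der Vaart (1989), Rieder (2000), and Armstrong and Kolesár (2018). The sparse mixture follows Ingster, Tsybakov, and Verzelen (2010) and Cai and Guo (2017). The procedure combines optimized weights (Javanmard and Montanari 2014; Hirshberg and Wager 2021) with optimization over a preliminary confidence set (Berger and Boos 1994).

Section 2 describes the procedure, and Section 3 states the main results. Section 4 evaluates the bounds for the optimal value, Section 5 gives an example, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

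## 2. Balanced Q-Learning for Dynamic Treatment Regimes

We observe $n$ independent copies of $(O_1,A_1,R_1,\dots,O_T,A_T,R_T)$, with $T$ fixed. Here $O_t$ contains covariates, $A_t\in\{-1,1\}$ is a treatment, and $R_t$ is a reward. Let $H_t$ be the history before $A_t$, and let $X_t=(H_t,A_t)$. The main-effect variables $M_t$ and tailoring variables $S_t$ are known functions of $H_t$. Put $Z_t=(M_t,A_tS_t)$, $\theta_t=(\beta_t,\psi_t)$, and $\theta=(\theta_1,\dots,\theta_T)\in\mathbb R^p$. Define
$$V_t(\theta)=M_t^\top\beta_t+|S_t^\top\psi_t|,\qquad \varepsilon_t(\theta)=R_t+V_{t+1}(\theta)-Z_t^\top\theta_t,\qquad V_{T+1}=0.$$
The model states that, for some $\theta_0=\theta(P)$,
$$E\{\varepsilon_t(\theta_0)\mid X_t\}=0,\qquad t=1,\dots,T.\tag{1}$$
Under sequential randomization, (1) says that $Z_t^\top\theta_{0t}$ is the optimal Q-function. We omit the argument $\theta_0$ and write $\sigma_t^2=E(\varepsilon_t^2\mid X_t)$.

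The target is $\chi=\chi(P)=c^\top\theta_0+aEV_1$. It is either the optimal value ($a=1$, $c=0$) or a contrast of coefficients ($a=0$, $c\ne0$).

An *instrument* is a sequence $w=(w_1,\dots,w_T)$ of square-integrable functions $w_t(X_t)$. We set $w_0=a$ and $\|w\|^2=\sum_{t\ge1}Ew_t^2$. Let
$$\Gamma(\theta,w)=c^\top\theta+aV_1(\theta)+\sum_tw_t\varepsilon_t(\theta).$$
By (1), $\phi_w=\Gamma(\theta_0,w)-\chi$ has mean zero for every $w$. Its variance is
$$\sigma^2(w)=a\operatorname{var}(V_1)+\sum_tE(\sigma_t^2w_t^2).$$

We search among instruments of the form $w_t=\sum_{j\le d}y_{tj}\gamma_{tj}(X_t)$ with $\sum_j|y_{tj}|\le\Lambda$, where the dictionary functions satisfy $|\gamma_{tj}|\le1$. Call this class $\mathcal W$. Split the data into a pilot sample of size $m$ and a main sample of size $n'=n-m$, with empirical measures $\mathbb P_m$ and $\mathbb P_{n'}$. Let $s$ be an upper bound on $\|\theta_0\|_0$.

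**Step 1.** For $t=T,\dots,1$, let $\check\theta_t$ minimize
$$\tfrac12\mathbb P_m\{R_t+V_{t+1}(\check\theta)-Z_t^\top\theta_t\}^2+\lambda\|\theta_t\|_1.$$
Keep the $s$ entries of $\check\theta$ that are largest in absolute value, and call the result $\tilde\theta$. Set $\tilde\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta-\tilde\theta\|_2\le\eta\}$.

**Step 2.** Let $\mathcal U=\{u:\|u\|_0\le2s,\ \|u\|_2\le3\eta\}$, and write $u_t=(b_t,h_t)$. With the hard threshold $\varrho=3\eta\sqrt{2s}$, define
$$\hat V_t'(u)=M_t^\top b_t+\begin{cases}\operatorname{sgn}(S_t^\top\tilde\psi_t)\,S_t^\top h_t,&|S_t^\top\tilde\psi_t|>\varrho,\\ |S_t^\top h_t|,&\text{otherwise},\end{cases}$$
$$\hat\Psi_w(u)=c^\top u+\sum_t\mathbb P_m\{w_{t-1}\hat V'_t(u)-w_tZ_t^\top u_t\}.$$
Choose $\hat w\in\mathcal W$ to minimize the pilot-sample variance of $\Gamma(\tilde\theta,w)$, subject to one of the following constraints for all $u\in\mathcal U$:
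$$(\mathrm L)\ \ \hat\Psi_w(u)\ge-\kappa,\qquad(\mathrm U)\ \ \hat\Psi_w(u)\le\kappa,\qquad(*)\ \ |\hat\Psi_w(u)|\le\kappa.$$
If the program is infeasible, set $\hat w=0$.

**Step 3.** Let $\hat\chi=\mathbb P_{n'}\Gamma(\tilde\theta,\hat w)$. Let $\hat\sigma$ be the main-sample standard deviation of $\Gamma(\tilde\theta,\hat w)$, plus $(\Lambda\eta)^{1/2}$. For $\alpha\in(0,1/2)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, report
$$\underline\chi=\min_{\theta\in\tilde\Theta}\mathbb P_{n'}\Gamma(\theta,\hat w)-\frac{z_\alpha\hat\sigma}{\sqrt{n'}},\qquad \overline\chi=\max_{\theta\in\tilde\Theta}\mathbb P_{n'}\Gamma(\theta,\hat w)+\frac{z_\alpha\hat\sigma}{\sqrt{n'}}.$$

Programs (L), (U), and $(*)$ are intended for lower bounds, upper bounds, and estimation, respectively. The threshold is used only to choose the instrument. Misclassifying nonrespondents can therefore affect precision, but not validity.

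## 3. Theoretical Properties

Let $\mathcal P(K,s)$ contain the laws that satisfy (1), $\|\theta_0\|_0\le s$, and the following conditions.

(A1) The entries of $M_t$ and $S_t$ are bounded by 1, and the first entry of each is 1. Also, $|R_t|\le K$ and $|V_t|\le K$.

(A2) The eigenvalues of $E(Z_tZ_t^\top)$ lie in $[1/K,K]$.

(A3) $\sigma_t^2\ge1/K$.

The tuning parameters satisfy two conditions.

(B1) $\lambda=C_1(\ell/m)^{1/2}$ and $\eta=C_2(s\ell/m)^{1/2}$, where $\ell\ge\log(2pd)$ and $\ell\to\infty$. The constant $C_1$, and then $C_2$, is sufficiently large given $K$ and $T$.

(B2) $m=o(n)$, $\Lambda\ge1$, $\Lambda^2\eta\to0$, $\Lambda\eta^2=o(\kappa)$, and $\kappa=o(n^{-1/2})$.

**Remark 1.** If $p\to\infty$, $\Lambda$ is bounded, and $d$ is at most a power of $p$, such tuning exists whenever $s\log p=o(\sqrt n)$. No minimum signal or margin condition has been imposed.

A confidence bound is *honest* over a class if the lower limit of its minimum coverage over that class is at least $1-\alpha$.

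**Theorem 1.** Under (B1) and (B2), $\underline\chi$ and $\overline\chi$ are honest over $\mathcal P(K,s)$ for every rule that selects $\hat w\in\mathcal W$ from the pilot sample.

We next define the efficiency constants. Fix a law $P$ that satisfies (1) and (A1)–(A3) in a fixed dimension. Let $\tau_t=S_t^\top\psi_{0t}$, and let $N_t=\{\tau_t=0\}$ be the event of nonresponse. Put $Z_t^*=(M_t,\operatorname{sgn}(\tau_t)S_t)$, with $\operatorname{sgn}(0)=0$.

Let $\mathcal D$ be the linear space of pairs $(u,k)$, where $u\in\mathbb R^p$ and each $k_t$ is a bounded function of $S_t$ that vanishes off $N_t$. Define
$$\mathcal C=\{(u,k)\in\mathcal D:\ k_t\ge|S_t^\top h_t|\text{ on }N_t\text{ for all }t\},$$
$$\Psi_w(u,k)=c^\top u+\sum_tE\{w_{t-1}(Z_t^{*\top}u_t+k_t)-w_tZ_t^\top u_t\}.$$
The set $\mathcal C$ is a convex cone that spans $\mathcal D$. With $\inf\emptyset=\infty$, set
$$\begin{aligned}\sigma_{\mathrm L}&=\inf\{\sigma(w):\Psi_w\ge0\text{ on }\mathcal C\},\\ \sigma_{\mathrm U}&=\inf\{\sigma(w):\Psi_w\le0\text{ on }\mathcal C\},\\ \sigma_*&=\inf\{\sigma(w):\Psi_w=0\text{ on }\mathcal C\}.\end{aligned}$$
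Each infimum is attained when finite (Lemma 2). We call $w$ *balancing* if $\Psi_w=0$. Equivalently, for every $t$,
$$E(w_tZ_t)=c_t+E(w_{t-1}Z_t^*),\qquad E(w_{t-1}\mid S_t)=0\ \text{ on }N_t.\tag{2}$$

Consider paths $\{P_\delta:\delta\ge0\}$ that start at $P$, are differentiable in quadratic mean there, and lie in $\mathcal P(K',p)$ for some $K'$. An estimator $\chi_n$ is *regular* at $P$ if $\sqrt n\{\chi_n-\chi(P_{1/\sqrt n})\}$ has the same limit law under $P_{1/\sqrt n}$ for every such path.

**Theorem 2.** An estimator of $\chi$ that is regular at $P$ exists if and only if a balancing instrument exists. The limit law of every regular estimator has variance at least $\sigma_*^2$. If $w^*$ attains $\sigma_*$ and $\hat\theta$ is the ordinary Q-learning estimator, then $\mathbb P_n\Gamma(\hat\theta,w^*)$ is regular with limit $N(0,\sigma_*^2)$.

**Remark 2.** There is no conflict with Hirano and Porter (2012), because (1) need not be a smooth model at an exceptional law. The model can have a corner that matches the corner of the functional. Least squares with truncated pseudo-outcomes corresponds to instruments linear in $Z_t$, which solve the first equation in (2) but generally not the second.

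To pass to high dimension, we add irrelevant covariates to $P$. At each stage, add markers $\xi_{t1},\dots,\xi_{tq}$ to $O_t$. These are independent fair signs, independent of the original data. An *enlargement* consists of a fixed, finite, nonempty list of functions $f_{tl}(S_t)$ for each $t$, bounded by 1 and linearly independent in $L^2(P)$. All products $f_{tl}(S_t)\xi_{tj}$ are appended to the tailoring variables.

The resulting law $\bar P$ has parameter $\bar\theta_0=(\theta_0,0)$, of dimension $p\asymp q$, and $c$ is padded with zeros. The law satisfies (A1)–(A3) with a constant $\bar K$ that does not depend on $q$. Assume
$$s\to\infty,\qquad s^3\le q,\qquad s\log q=o(\sqrt n).$$
Let $\mathcal B_n$ contain the laws $P'\in\mathcal P(2\bar K,s)$ in the enlarged model for which
$$\max\big\{\|\theta(P')-\bar\theta_0\|_2,\ \|dP'/d\bar P-1\|_{L^2(\bar P)}\big\}\le(s\log q/n)^{1/2}.$$

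**Theorem 3.**

(a) For each $0<\sigma<\sigma_*$, there is an enlargement such that every estimator $\chi_n$ satisfies, for all $x>0$,
$$\liminf_n\sup_{P'\in\mathcal B_n}P'\{\sqrt n|\chi_n-\chi(P')|>x\}\ge2\Phi(-x/\sigma).$$

(b) For each $0<\sigma<\sigma_{\mathrm L}$, there is an enlargement such that every lower bound $\underline\chi_n$ that is honest over $\mathcal B_n$ satisfies, for all $x>0$,
$$\limsup_n\bar P\{\sqrt n(\chi-\underline\chi_n)<x\}\le\Phi(x/\sigma-z_\alpha).$$

(c) Suppose that each $S_t$ takes finitely many values. The enlargement by the indicators of these values serves for all $\sigma$ in (a) and (b). For this enlargement, there is $c_0>0$ such that the following hold with $\Delta_n=c_0(s\log q/n)^{1/2}$.

- If $\sigma_*=\infty$, every estimator has error at least $\Delta_n$ with probability at least $1/2-o(1)$ under some law in $\mathcal B_n$.
- If $\sigma_{\mathrm L}=\infty$, every honest lower bound satisfies $\bar P(\chi-\underline\chi_n\ge\Delta_n)\ge1-\alpha-o(1)$.

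The statements for lower bounds have symmetric versions for upper bounds, with $\sigma_{\mathrm U}$ in place of $\sigma_{\mathrm L}$.

For attainment, fix any enlargement and one of the three programs whose constant $\sigma_\dagger$ is finite. Let $w^\dagger$ attain that constant. We need two further conditions.

(C1) $\Lambda\varrho\,P(0<|\tau_t|\le2\varrho)=o(\kappa)$ for each $t$.

(C2) Some $w^\circ\in\mathcal W$ satisfies $\eta\|w^\circ-w^\dagger\|=o(\kappa)$, where the norm is taken under $\bar P$.

**Remark 3.** Condition (C1) concerns only the central law and does not restrict the proportion of nonrespondents. Other laws in $\mathcal B_n$ may have many small nonzero effects. The condition holds automatically for finitely valued $S_t$. If the nonzero effects have a bounded density and $\Lambda$ is bounded, it permits $s^2\ell=o(\sqrt n)$.

**Theorem 4.** Assume (B1) and (B2) with $2\bar K$ in place of $K$, and assume (C1) and (C2).

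(a) For program $(*)$, uniformly over $P'\in\mathcal B_n$,
$$\sqrt n\{\hat\chi-\chi(P')\}/\hat\sigma\xrightarrow{\mathcal D}N(0,1),\qquad\hat\sigma\le\sigma_*+o_P(1).$$
The confidence bounds equal $\hat\chi\mp z_\alpha\hat\sigma/\sqrt n+o_P(n^{-1/2})$.

(b) For program (L) and all $x>0$,
$$\liminf_n\bar P\{\sqrt n(\chi-\underline\chi)<x\}\ge\Phi(x/\sigma_{\mathrm L}-z_\alpha).$$
The symmetric statement holds for program (U).

**Remark 4.** Theorems 3 and 4 match, including their constants, and separate three cases.

1. If $\sigma_*<\infty$, there is a uniformly normal estimator that is locally minimax among all estimators.
2. If $\sigma_*=\infty$ but $\sigma_{\mathrm L}$ and $\sigma_{\mathrm U}$ are finite, no regular estimator exists. Honest intervals still have root-$n$ length at $\bar P$.
3. If a one-sided constant is infinite, no honest interval keeps a bounded root-$n$ length across enlargements.

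The slower rate in Theorem 3(c) is also sharp, since the lasso plug-in estimator attains it by Lemma 1 with $m=\lfloor n/2\rfloor$.

## 4. Optimal Value Estimation

We now examine when the constants are finite. For $t<T$, let $\mathcal K_t$ be the $L^2$ closure of the functions $E(k_{t+1}\mid X_t)$, with $k_{t+1}$ as in $\mathcal D$. Set $\mathcal K_T=\{0\}$, and write $e_t(i\mid H_t)=P(A_t=i\mid H_t)$.

**Proposition 1.**

(i) If the probabilities $e_t$ are bounded away from zero, then $\sigma_{\mathrm L}<\infty$ for the optimal value.

(ii) Suppose that, for each $t<T$, no nonzero linear combination of $Z_t$ belongs to $\mathcal K_t$. Then $\sigma_*<\infty$ for every contrast. For the optimal value, $\sigma_*<\infty$ if and only if $P(N_1)=0$.

(iii) Suppose that $S_{t+1}$ takes $J$ values on $N_{t+1}$ and at least one other value. Suppose also that $X_t$ takes finitely many values, at least $\dim(Z_t)+J$ of them. Then the condition in (ii) holds at stage $t$ for Lebesgue-almost every matrix of transition probabilities from $X_t$ to those $J$ values.

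Model (1) does not restrict these transition probabilities, because the conditional mean of $R_t$ is free. In the setting of (iii), regular estimation at an exceptional law is therefore typical. Saturated models, which supply the familiar examples of nonregularity, behave in the opposite way.

**Proposition 2.** Suppose that each $H_t$ takes finitely many values and that $M_t$ and $S_t$ each span all functions of $H_t$. Put $\Omega_{T+1}=0$ and
$$\Omega_t(h)=\bigg\{\sum_{i\text{ optimal at }h}\frac{e_t(i\mid h)}{\sigma_t^2(h,i)+E(\Omega_{t+1}\mid H_t=h,A_t=i)}\bigg\}^{-1}.$$
For the optimal value, $\sigma_{\mathrm L}^2=\operatorname{var}(V_1)+E\Omega_1$. Moreover, $\sigma_{\mathrm U}<\infty$ if and only if a patient following an optimal regime almost surely never becomes a nonrespondent.

Thus, in a saturated model, the best honest lower bound weights tied treatments by their precision, including the variance from all later stages.

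## 5. A Two-Stage Example

Let $T=2$, and let $O_1$ and $A_1$ be independent fair signs. Take $Z_1=(1,O_1,A_1)$, and let the target be the coefficient of $A_1$. Suppose that second-stage nonrespondents have $S_2\in\{x_1,\dots,x_J\}$. Define vectors $\mathbf b$ and $\mathbf b'$ by
$$\mathbf b_j=E(A_11_{\{S_2=x_j\}}),\qquad\mathbf b'_j=E(O_1A_11_{\{S_2=x_j\}}).$$
Each of the three constraints on $\Psi_w$ forces $w_1=A_1+yO_1A_1$ for some $y$. The first equation in (2) can always be solved for $w_2$. Hence $\sigma_*$, $\sigma_{\mathrm L}$, and $\sigma_{\mathrm U}$ are finite exactly when $\mathbf b+y\mathbf b'$ can be made zero, nonnegative, and nonpositive, respectively.

All three cases of Remark 4 occur.

1. If $J=1$ and $\mathbf b'\ne0$, then $y=-\mathbf b/\mathbf b'$ gives a regular estimator. Least squares uses $y=0$.
2. If $J=2$, $\mathbf b'$ has positive entries, and $\mathbf b$ is not a multiple of $\mathbf b'$, then only the one-sided constants are finite.
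3. If $\mathbf b'=0$ and $\mathbf b$ has a positive entry, then $\sigma_{\mathrm U}=\infty$.

## 6. Discussion

The proportion of nonrespondents does not determine whether proper inference is possible. What matters is whether their contribution to an earlier Q-function can be separated from the terms of the model. In fixed dimension, this decides whether a regular estimator exists. In high dimension, it also determines the minimax constant and, for discrete tailoring variables, the rate.

The results have limits. The additional instruments rely on (1) being correct and are not available for the best linear approximation to a misspecified Q-function. The lower bounds concern the conditional mean model, and further assumptions, such as independent errors or a minimum signal, may lower them. We assume bounded variables and fixed $T$. Finally, Steps 2 and 3 optimize over sparse vectors. We do not claim a polynomial-time implementation and have not studied finite-sample performance.

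## Supplementary Material

Throughout, $C$ denotes a constant that does not depend on $n$. By (A1) and (A2), $\varepsilon_t$ is bounded, and the maps $\theta\mapsto V_t(\theta)$ and $\theta\mapsto\varepsilon_t(\theta)$ are $C$-Lipschitz from $\ell_2$ to $L^2$ and from $\ell_1$ to $L^\infty$. Conditions (B1) and (B2) imply $s\lambda\to0$, $\Lambda\varrho\to0$, and $\kappa=o(\eta)$.

We use the following standard fact (van der Vaart 1998, Lemma 25.14 and Chapter 9). If densities equal $1+\delta g+o(\delta)$ in $L^2$, their $n$-fold products at $\delta=x/\sqrt n$ converge as experiments to Gaussian shifts with means $xg$. For two such sequences, the total variation distance and the Neyman–Pearson power converge to their Gaussian values.

### S.1. The pilot estimator and proof of Theorem 1

**Lemma 1.** If (B1) holds and $s\lambda\to0$, then $\|\tilde\theta-\theta_0\|_2\le\eta$ with probability tending to 1, uniformly over $\mathcal P(K,s)$.

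*Proof.* By Hoeffding's inequality, with probability tending to 1, we have $\|\mathbb P_mZ_t\varepsilon_t\|_\infty\le\lambda/2$ and all entries of $(\mathbb P_m-P)Z_tZ_t^\top$ are at most $\lambda$ in absolute value. Work on this event.

Put $u_t=\check\theta_t-\theta_{0t}$ and $Y=V_{t+1}(\check\theta)-V_{t+1}$. Suppose that $\mathbb P_mY^2\le Cs\lambda^2$, as holds for $t=T$. Comparing the objective at $\check\theta_t$ and $\theta_{0t}$ gives
$$\tfrac14\mathbb P_m(Z_t^\top u_t)^2+\tfrac\lambda2\|u_t\|_1\le\mathbb P_mY^2+2\lambda\sqrt s\|u_t\|_2.$$
Thus $\|u_t\|_1\le Cs\lambda+4\sqrt s\|u_t\|_2$. Also,
$$\mathbb P_m(Z_t^\top u_t)^2\ge\|u_t\|_2^2/K-\lambda\|u_t\|_1^2.$$
Since $s\lambda\to0$, these inequalities yield $\|u_t\|_2\le C\sqrt s\lambda$ and $\|u_t\|_1\le Cs\lambda$. Consequently,
$$\mathbb P_m\{V_t(\check\theta)-V_t\}^2\le2K\|u_t\|_2^2+2\lambda\|u_t\|_1^2\le Cs\lambda^2,$$
which continues the induction. Passing to the nearest $s$-sparse vector at most doubles the error. ∎

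*Proof of Theorem 1.* Condition on a pilot sample for which $\theta_0\in\tilde\Theta$. Then
$$\underline\chi-\chi\le\mathbb P_{n'}\phi_{\hat w}-z_\alpha\hat\sigma/\sqrt{n'}.$$
The summands are independent, centered, and bounded by $C\Lambda$. Their sample standard deviation is $\sigma(\hat w)+O_P(\Lambda/\sqrt n)$. Replacing $\theta_0$ by $\tilde\theta$ changes it by $O_P(\Lambda\eta)$. Hence
$$\hat\sigma=\sigma(\hat w)+(\Lambda\eta)^{1/2}+O_P(\Lambda\eta).\tag{3}$$
If $\sigma(\hat w)\ge(\Lambda\eta)^{3/4}$, the Berry–Esseen error is at most $C\Lambda/\{\sigma(\hat w)\sqrt n\}\le C(\Lambda\eta)^{1/4}$. The noncoverage probability is then at most $\alpha+o(1)$. Otherwise, it is $o(1)$ by (3) and Chebyshev's inequality. These bounds are uniform, and the upper bound is symmetric. ∎

### S.2. Duality

For $\omega=(u,k,v)\in\mathcal D\times\mathbb R$, define the linear maps
$$D_t(\omega)=Z_t^\top u_t-E(Z_{t+1}^{*\top}u_{t+1}+k_{t+1}\mid X_t),$$
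$$g(\omega)=v(V_1-EV_1)+\sum_tD_t(\omega)\varepsilon_t/\sigma_t^2,$$
$$\dot\chi(\omega)=c^\top u+aE(Z_1^{*\top}u_1+k_1)+av\operatorname{var}(V_1).$$
Terms with index $T+1$ are zero. By (1), the summands of $g(\omega)$ are orthogonal, and
$$\dot\chi(\omega)-E\{\phi_wg(\omega)\}=\Psi_w(u,k).\tag{4}$$

**Lemma 2.** For every convex cone $\mathcal G\subset\mathcal D$ containing zero,
$$\inf\{\sigma(w):\Psi_w\ge0\text{ on }\mathcal G\}=\sup\{-\dot\chi(\omega):\omega\in\mathcal G\times\mathbb R,\ \|g(\omega)\|\le1\}.$$
The infimum is attained when finite. The choices $\mathcal G=\mathcal C,-\mathcal C,\mathcal D$ give $\sigma_{\mathrm L},\sigma_{\mathrm U},\sigma_*$, respectively.

*Proof.* By (4) and the Cauchy–Schwarz inequality, the supremum is at most the infimum.

Conversely, suppose that the supremum is $B<\infty$. Then $\dot\chi(\omega)\ge-B\|g(\omega)\|$ on $\mathcal G\times\mathbb R$. Let $\mathcal H$ consist of the variables $y(V_1-EV_1)+\sum_tw_t\varepsilon_t$. By (A1) and (A3), it is a closed subspace of $L^2$. On $\mathcal H$, define
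$$\mathfrak p(f)=\inf_{\omega\in\mathcal G\times\mathbb R}\{B\|f-g(\omega)\|+\dot\chi(\omega)\}.$$
This function is sublinear, with $|\mathfrak p(f)|\le B\|f\|$ and $\mathfrak p(g(\omega))\le\dot\chi(\omega)$.

The Hahn–Banach and Riesz theorems give $\phi\in\mathcal H$ such that $E(\phi f)\le\mathfrak p(f)$ for all $f$. Hence $\|\phi\|\le B$ and $E\{\phi g(\omega)\}\le\dot\chi(\omega)$ on $\mathcal G\times\mathbb R$. Taking $\omega=(0,0,\pm1)$ shows that the first component of $\phi$ is $a(V_1-EV_1)$. Thus $\phi=\phi_w$ for some $w$, and (4) gives $\Psi_w\ge0$ on $\mathcal G$. ∎

### S.3. Hidden treatment effects

Fix an enlargement with $d_0$ functions in total, and let $p_0$ be the original dimension. Form $r$ disjoint blocks of marker indices, each of size $\lfloor q/r\rfloor$. Let $\mathbf j$ contain one index from each block, and put
$$\zeta_t^{\mathbf j}=\frac{\sum_{j\in\mathbf j}\xi_{tj}}{E|\xi_{11}+\dots+\xi_{1r}|}.$$
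By Hölder's inequality and the fourth moment, the denominator is at least $\sqrt{r/3}$.

**Lemma 3.** Let $\omega\in\mathcal C\times\mathbb R$. Suppose that $F_t\in\operatorname{span}\{f_{tl}\}$ satisfies $0\le F_t\le k_t$ and
$$E_\zeta|S_t^\top h_t+F_t\zeta_t^{\mathbf j}|=k_t\quad\text{on }N_t.\tag{5}$$
For $\delta\sqrt r$ sufficiently small, there are laws $P_{\delta,\mathbf j}\in\mathcal P(2\bar K,p_0+d_0r)$ and a law $Q_\delta$ with the following properties.

(i) Both $\|\theta(P_{\delta,\mathbf j})-\bar\theta_0\|_2$ and $\|dP_{\delta,\mathbf j}/d\bar P-1\|$ are at most $C\delta$.

(ii) We have $\chi(P_{\delta,\mathbf j})=\chi+\delta\dot\chi(\omega)+o(\delta)$, and $dQ_\delta/d\bar P=1+\delta g(\omega)+o(\delta)$ in $L^2$. Neither quantity depends on $r$ or $\mathbf j$. If each $S_t$ is finitely valued, both remainders are $O(\delta^2)$.

(iii) Let $\Pi_\delta$ be the average of $P_{\delta,\mathbf j}^n$ over $\mathbf j$. Then
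$$E_{Q_\delta^n}(d\Pi_\delta/dQ_\delta^n)^2\le\exp\{2r^2q^{-1}\exp(Cn\delta^2/r)\}.$$

*Proof.* Let $\theta$ equal $\theta_0+\delta u$ on the original coordinates. Choose its appended coordinates to add $\delta F_t\zeta_t^{\mathbf j}$ to the treatment effect at stage $t$. The coefficients of $F_t$ are bounded, because $|F_t|\le k_t$ and the $f_{tl}$ are linearly independent. Thus
$$\|\theta-\bar\theta_0\|_2\le C\delta,\qquad\|\theta-\bar\theta_0\|_1\le C\delta\sqrt r.$$

Let $W_t$ be the average of $V_t(\theta)-V_t$ over the markers, with $W_{T+1}=0$. By (5), and because $F_t=0$ off $N_t$, this average does not depend on $r$ or $\mathbf j$. It satisfies
$$|W_t-\delta(Z_t^{*\top}u_t+k_t)|\le C\delta\,1_{\{0<|\tau_t|\le C\delta\}}.\tag{6}$$
Put
$$\mu_t=\delta Z_t^\top u_t-E(W_{t+1}\mid X_t),\qquad\nu_t=\sigma_t^2+E(W_{t+1}\varepsilon_t\mid X_t).$$
Under $\bar P$, condition on $X_t$ and the markers through stage $t$. Then $\varepsilon_t(\theta)$ has mean $-(\mu_t+\delta A_tF_t\zeta_t^{\mathbf j})$, and $\varepsilon_t(\theta)\varepsilon_t$ has mean $\nu_t$. Define
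$$\frac{dP_{\delta,\mathbf j}}{d\bar P}=\{1+\delta v(V_1-EV_1)\}\prod_t\Big\{1+\frac{(\mu_t+\delta A_tF_t\zeta_t^{\mathbf j})\varepsilon_t}{\nu_t}\Big\}.\tag{7}$$
Define $Q_\delta$ by deleting the terms containing $\zeta_t^{\mathbf j}$ from (7).

Each factor is $1+O(\delta\sqrt r)$. The $t$th factor of the product has conditional mean 1, so it is a conditional density for $(R_t,O_{t+1})$. Under this density, $\varepsilon_t(\theta)$ has conditional mean zero. Thus $P_{\delta,\mathbf j}$ satisfies (1) with parameter $\theta$, and (A1)–(A3) hold with $2\bar K$. Since $E(\zeta_t^{\mathbf j})^2\le3$, (i) follows.

Next,
$$\chi(P_{\delta,\mathbf j})=c^\top(\theta_0+\delta u)+aE[\{1+\delta v(V_1-EV_1)\}(V_1+W_1)].$$
Part (ii) follows from this identity, (6), (7), and $\nu_t=\sigma_t^2+O(\delta)$. For finitely valued $S_t$, the right side of (6) is eventually zero.

Finally, $dP_{\delta,\mathbf j}/dQ_\delta=\prod_t(1+\delta\zeta_t^{\mathbf j}U_t)$, where $U_t=A_tF_t\varepsilon_t/(\nu_t+\mu_t\varepsilon_t)$ is a bounded function of the original data. Under $Q_\delta$, the markers remain independent of those data. The expected product of the ratios for $\mathbf j$ and $\mathbf j'$ is therefore
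$$E_{Q_\delta}\prod_t\{1+\delta^2U_t^2E(\zeta_t^{\mathbf j}\zeta_t^{\mathbf j'})\}\le\exp(C\delta^2|\mathbf j\cap\mathbf j'|/r).$$
For independent uniform $\mathbf j$ and $\mathbf j'$, the overlap is binomial with $r$ trials and success probability at most $2r/q$. Raising the last bound to the power $n$ and averaging proves (iii). ∎

We use three solutions of (5).

- If $k_t=|S_t^\top h_t|1_{N_t}$, take $F_t=0$. Discarding the markers gives a path in the original model with score $g(\omega)$.
- If $r=1$, take $F_t=k_t$, since $E|x+F\xi|=\max(|x|,F)$.
- For any $r$ and finitely valued $S_t$, solve (5) separately at each value. Its left side is continuous in $F_t$, at most $k_t$ when $F_t=0$, and at least $k_t$ when $F_t=k_t$, by symmetry of $\zeta_t^{\mathbf j}$.

### S.4. Proof of Theorem 2

*Necessity.* Let $\mathcal C_0$ consist of the pairs $(u,k)$ with $k_t=|S_t^\top h_t|1_{N_t}$. We first show that its span is dense in $\mathcal D$, with the $L^2$ topology on $k$.

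Differences and sums of the directions for $u$ and $-u$ show that the span contains each $(u,0)$, and each function $|S_t^\top h|1_{N_t}$ at a single stage. Suppose that $f(S_t)\in L^2$ vanishes off $N_t$ and is orthogonal to all these functions. Since $S_t$ contains an intercept,
$$E\{f(S_t)|S_t^\top h-x|\}=0\quad\text{for all }h\text{ and }x.$$
Two distributional derivatives in $x$ show that every one-dimensional projection of the signed measure $f\,dP_{S_t}$ vanishes. Its Fourier transform is then zero, so $f=0$. This proves density.

Now let $\chi_n$ be regular, and let $\varphi$ be the characteristic function of its limit law. Take finitely many $\omega_i\in\mathcal C_0\times\mathbb R$. Along a subsequence, $\sqrt n(\chi_n-\chi)$ and the variables $\sqrt n\,\mathbb P_ng(\omega_i)$ converge jointly under $P$, to $Y$ and $G_i$, say. Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), applied to the paths of Lemma 3, gives
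$$E\exp\{\mathrm izY+xG_i-x^2\|g(\omega_i)\|^2/2\}=\exp\{\mathrm izx\dot\chi(\omega_i)\}\varphi(z),\qquad x\ge0.$$
Differentiating at $x=0$ yields $E(e^{\mathrm izY}G_i)=\mathrm iz\dot\chi(\omega_i)\varphi(z)$. Take linear combinations and use $EG_i=0$. The Cauchy–Schwarz inequality gives
$$z^2|\varphi(z)|^2\dot\chi(\omega)^2\le\{1-|\varphi(z)|^2\}\|g(\omega)\|^2$$
on the span of $\mathcal C_0\times\mathbb R$. By density, the inequality holds on $\mathcal D\times\mathbb R$.

For small $z\neq0$ we have $\varphi(z)\ne0$, so Lemma 2 shows that $\sigma_*<\infty$. Since $1-|\varphi(z)|^2\le z^2\operatorname{var}(Y)$, letting $z\to0$ gives $\sigma_*^2\le\operatorname{var}(Y)$.

*Sufficiency.* For any instrument $w$, dominated convergence gives
$$E\Gamma(\theta_0+u,w)-\chi=\Psi_w(u,k)+o(\|u\|_2),\qquad k_t=|S_t^\top h_t|1_{N_t}.\tag{8}$$
Here $|\Psi_w(u,k)|\le C\|w-w^*\|\|u\|_2$, because $\Psi_{w^*}=0$.

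Backward induction in the normal equations gives $\hat\theta-\theta_0=O_P(n^{-1/2})$. The functions $\Gamma(\theta,w^*)$ are Lipschitz in $\theta$ with a square-integrable constant, so their empirical process is stochastically equicontinuous (van der Vaart 1998, Example 19.7 and Lemma 19.24). By (8),
$$\mathbb P_n\Gamma(\hat\theta,w^*)-\chi=\mathbb P_n\phi_{w^*}+o_P(n^{-1/2}).$$

Consider any admissible path, with score $g$ and parameter $\theta_\delta$. Its total variation distance from $P$ is $O(\delta)$. The population normal equations therefore give $\theta_\delta-\theta_0=O(\delta)$, again by backward induction. For bounded $w$, the identity $\chi(P_\delta)=E_{P_\delta}\Gamma(\theta_\delta,w)$ and (8) imply
$$\limsup_{\delta\downarrow0}\big|\{\chi(P_\delta)-\chi\}/\delta-E(\phi_wg)\big|\le C\|w-w^*\|.$$
Letting $w\to w^*$ shows that the derivative of $\chi$ along the path is $E(\phi_{w^*}g)$. The third lemma now gives regularity. ∎

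### S.5. Proof of Theorem 3

*(a)* By Lemma 2, there is $\omega\in\mathcal D\times\mathbb R$ with $\dot\chi(\omega)=1$ and $\|g(\omega)\|<1/\sigma$. Choose an enlargement spanning $1$, $1_{N_t}$, and $k_t$ at each stage. Let $B$ bound all $|k_t|+|S_t^\top h_t|$. For a positive integer $I$, the directions
$$\omega_i=(0,(B1_{N_t})_t,0)+(i/I)\,\omega,\qquad i=0,\dots,I,$$
belong to $\mathcal C\times\mathbb R$.

Choose $x'>x$ with $x'\|g(\omega)\|\le x/\sigma$. Apply Lemma 3 to each $\omega_i$, with $r=1$ and $\delta=2x'I/\sqrt n$, and call the mixtures $\Pi_i$. Their components lie in $\mathcal B_n$ for large $n$. Since $q\to\infty$, part (iii) of the lemma shows that each $\Pi_i$ is within $o(1)$ of the corresponding $Q_\delta^n$ in total variation. By part (ii), consecutive targets differ by $\{2x'+o(1)\}/\sqrt n$, and
$$1-\operatorname{TV}(\Pi_i,\Pi_{i+1})\to2\Phi(-x'\|g(\omega)\|).$$

Let $y_i$ be the midpoint of the $i$th and $(i+1)$th targets. Then
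$$\Pi_i(\chi_n>y_i)+\Pi_{i+1}(\chi_n\le y_i)\ge2\Phi(-x/\sigma)-o(1).$$
Sum over $i<I$. Under each $\Pi_i$, the events that appear are disjoint and imply an error greater than $x/\sqrt n$. Hence some component law has error probability at least $\{I/(I+1)\}\,2\Phi(-x/\sigma)-o(1)$. The enlargement does not depend on $I$, so we may let $I\to\infty$.

*(b)* Choose $\omega\in\mathcal C\times\mathbb R$ with $\dot\chi(\omega)=-1$ and $\|g(\omega)\|<1/\sigma$. Take an enlargement spanning $1$ and $k_t$, and choose $x'$ as in (a). Apply Lemma 3 with $r=1$ and $\delta=x'/\sqrt n$.

For large $n$, the common target of the mixture components is below $\chi-x/\sqrt n$. By honesty, the event $\{\underline\chi_n>\chi-x/\sqrt n\}$ has probability at most $\alpha+o(1)$ under $\Pi_\delta$, and hence under $Q_\delta^n$. By the Neyman–Pearson lemma, its probability under $\bar P^n$ is at most $\Phi(x'\|g(\omega)\|-z_\alpha)+o(1)$.

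*(c)* The indicators span all functions of $S_t$, which proves the first assertion. Now $\mathcal D$ is finite-dimensional and $\mathcal C$ is polyhedral. The images of $\mathcal D\times\mathbb R$ and $\mathcal C\times\mathbb R$ under $(g,\dot\chi)$ are therefore closed.

If $\sigma_*=\infty$, Lemma 2 thus provides $\omega$ with $g(\omega)=0$ and $\dot\chi(\omega)=1$. Use the directions $\omega_0,\omega_1$ from (a) with $I=1$, and take
$$r=\lfloor s/(2d_0)\rfloor,\qquad\delta=c_1(r\log q/n)^{1/2}.$$
Then $\delta\sqrt r\to0$. For small $c_1$, all component laws lie in $\mathcal B_n$, and the bound in Lemma 3(iii) is at most $\exp(2q^{-1/3+Cc_1^2})\to1$. The two densities $dQ_\delta/d\bar P$ differ by $O(\delta^2)$, and $n\delta^4\to0$. The two mixtures therefore merge in total variation, while their targets differ by $\delta+O(\delta^2)$. This proves the estimation bound.

If $\sigma_{\mathrm L}=\infty$, there is likewise $\omega\in\mathcal C\times\mathbb R$ with $g(\omega)=0$ and $\dot\chi(\omega)=-1$. With the same $r$ and $\delta$, its mixture merges with $\bar P^n$ and has target $\chi-\delta+O(\delta^2)$. Honesty gives the claim. Reversing the sign of $\dot\chi$ handles upper bounds. ∎

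### S.6. Proof of Theorem 4

Take any sequence $P'\in\mathcal B_n$, with parameter $\theta'$. By Lemma 1, we may assume that $\theta'\in\tilde\Theta$. Then $\tilde\Theta-\bar\theta_0\subset\mathcal U$, and $\|u\|_1\le\varrho$ on $\mathcal U$. Write $\bar S_t$, $\bar Z_t$, and $\bar Z_t^*$ for the enlarged vectors, and define
$$G_w(u)=c^\top u+\sum_t\big\{w_{t-1}(\bar Z_t^{*\top}u_t+|\bar S_t^\top h_t|1_{N_t})-w_t\bar Z_t^\top u_t\big\}.$$

*Uniform approximation.* We claim that, uniformly in $w\in\mathcal W$ and $u\in\mathcal U$,
$$\begin{aligned}\hat\Psi_w(u)&=\bar PG_w(u)+o_P(\kappa),\\ \mathbb P_{n'}\{\Gamma(\bar\theta_0+u,w)-\Gamma(\bar\theta_0,w)\}&=\bar PG_w(u)+o_P(\kappa).\end{aligned}\tag{9}$$
Let $\mathcal E=\bigcup_t\{0<|\tau_t|\le2\varrho\}$. Outside $\mathcal E$, the threshold identifies $N_t$ and the remaining signs correctly, and both summands in (9) equal $G_w(u)$. On $\mathcal E$, they differ from it by at most $C\Lambda\varrho$. Moreover,
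$$P'(\mathcal E)\le P(\mathcal E)+\eta P(\mathcal E)^{1/2}\le2P(\mathcal E)+\eta^2.$$
By (C1), (B2), and Markov's inequality, the contribution of $\mathcal E$ is $o_P(\kappa)$.

The random part of $G_w(u)$ is a combination, with coefficient norm at most $C\Lambda$, of terms $\gamma\,x^\top u$ and $\gamma1_{N_t}|\bar S_t^\top h_t|$. Here $\|x\|_\infty\le1$, and $\gamma$ is a dictionary function or 1. For each $\gamma$, symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) bound the expected supremum of the centered pilot mean over $\|u\|_1\le\varrho$ by $C\varrho\{\log(2p)/m\}^{1/2}$. The bounded differences inequality and a union bound over $\gamma$ then give
$$\sup_{w,u}|(\mathbb P_m-P')G_w(u)|=O_P\{\Lambda\varrho(\ell/m)^{1/2}\}=O_P(\Lambda\eta^2).$$
The same bound holds for $\mathbb P_{n'}$. Finally, $|(P'-\bar P)G_w(u)|\le C\Lambda\eta^2$ by the Cauchy–Schwarz inequality. This proves (9).

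*Feasibility.* Given $u$, let $u^0$ denote its original coordinates, and put $k_t=E_\xi|\bar S_t^\top h_t|1_{N_t}$. Jensen's inequality gives $(u^0,k)\in\mathcal C$. Since $w^\dagger$ does not depend on the markers,
$$\bar PG_{w^\dagger}(u)=\Psi_{w^\dagger}(u^0,k),$$
which has the required sign or is zero. Replacing $w^\dagger$ by $w^\circ$ changes this by at most $C\eta\|w^\circ-w^\dagger\|=o(\kappa)$. By (9), $w^\circ$ is feasible with probability tending to 1.

*Variance.* Let $\sigma'(w)$ denote $\sigma(w)$ computed under $P'$. Replacing $\tilde\theta$ by $\theta'$ changes the pilot standard deviation of $\Gamma$ by at most $C\Lambda\varrho\to0$. Hoeffding's inequality for the first and second moments of $V_1(\theta')$ and the variables $\gamma_{tj}\varepsilon_t(\theta')$ shows that the resulting pilot variance is $\sigma'(w)^2+O_P(\Lambda^2\eta)$, uniformly in $w$.

Changing the law from $P'$ to $\bar P$ changes the variance of $\Gamma(\theta',w^\circ)$ by $O(\Lambda^2\eta)$. Changing $\theta'$ to $\bar\theta_0$ then changes its standard deviation by $O(\Lambda\eta)$. Also, (C2) implies $\|w^\circ-w^\dagger\|\to0$. Hence
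$$\sigma'(\hat w)\le\sigma'(w^\circ)+o_P(1)=\sigma_\dagger+o_P(1).$$

For a lower bound, let $u$ be $\pm\eta$ times a coordinate vector. Use a coordinate with $c_j\ne0$ if $a=0$, and the intercept of $M_1$ if $a=1$. The part of $\bar PG_{\hat w}(u)$ that does not involve $\hat w$ is a fixed nonzero multiple of $\pm\eta$. The rest is at most $C\eta\|\hat w\|_{L^2(\bar P)}$ in absolute value. Feasibility, (9), and $\kappa=o(\eta)$ thus force $\|\hat w\|_{L^2(\bar P)}$ to stay away from zero. The squared norm under $P'$ differs by $O(\Lambda^2\eta)$, so $\sigma'(\hat w)$ stays away from zero by (A3).

The conditional Berry–Esseen theorem and (3) now give
$$\sqrt n\{\mathbb P_{n'}\Gamma(\theta',\hat w)-\chi(P')\}/\sigma'(\hat w)\xrightarrow{\mathcal D}N(0,1),\qquad\hat\sigma=\sigma'(\hat w)+o_P(1).\tag{10}$$

*Conclusion.* For program $(*)$, (9) shows that $\mathbb P_{n'}\Gamma(\theta,\hat w)$ varies by $O_P(\kappa)=o_P(n^{-1/2})$ over $\tilde\Theta$. This set contains $\tilde\theta$ and $\theta'$, so (10) proves (a).

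For program (L), take $P'=\bar P$. By (9), the minimum over $\tilde\Theta$ equals $\mathbb P_{n'}\Gamma(\bar\theta_0,\hat w)+o_P(n^{-1/2})$. By (10), the probability in (b) is at least $\Phi(x/\sigma_{\mathrm L}-z_\alpha)-o(1)$. Program (U) is symmetric. ∎

### S.7. Proofs of the propositions

*Proof of Proposition 1.* For (i), let
$$w_t=w_{t-1}\frac{1+A_t\operatorname{sgn}(\tau_t)}{2e_t(A_t\mid H_t)}.$$
These weights are bounded and nonnegative, and $E(w_tZ_t\mid H_t)=w_{t-1}Z_t^*$. Hence $\Psi_w(u,k)=\sum_tE(w_{t-1}k_t)\ge0$ on $\mathcal C$.

For (ii), let $\tilde Z_t$ be the residual of $Z_t$ after projection onto $\mathcal K_t$. Its second-moment matrix is nonsingular by assumption. Define successively
$$w_t=\tilde Z_t^\top\{E(\tilde Z_t\tilde Z_t^\top)\}^{-1}\{c_t+E(w_{t-1}Z_t^*)\}.$$
This solves the first equation in (2). Since $w_{t-1}\perp\mathcal K_{t-1}$, it solves the second for $t\ge2$. For $t=1$, the second equation is $aP(N_1)=0$, whatever the instrument.

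For (iii), tabulate $Z_t$ and the $J$ transition probabilities over the values of $X_t$. The columns for $Z_t$ are independent by (A2), and there are enough rows to complete them to full column rank. Some maximal minor is therefore a nonzero polynomial in the transition probabilities. Outside its zero set, the condition in (ii) holds. ∎

*Proof of Proposition 2.* By saturation, the constraint on $\Psi_w$ separates over stages and histories. Fix a history $h$, and put $y_i=e_t(i\mid h)w_t(h,i)$. The constraint $\Psi_w\ge0$ requires $y_1+y_{-1}=w_{t-1}$, together with
$$y_1-y_{-1}=\operatorname{sgn}(\tau_t)w_{t-1}\ \text{ off }N_t,\qquad|y_1-y_{-1}|\le w_{t-1}\ \text{ on }N_t.$$
These conditions are also sufficient. They say that $y_i=w_{t-1}\pi_i$ for a probability distribution $\pi$ on the optimal treatments.

By backward induction, the smallest conditional contribution of stages $t,\dots,T$ to $\sigma^2(w)$ is
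$$w_{t-1}^2\min_\pi\sum_i\frac{\pi_i^2\{\sigma_t^2(h,i)+E(\Omega_{t+1}\mid h,i)\}}{e_t(i\mid h)}=w_{t-1}^2\Omega_t(h).$$
This gives $\sigma_{\mathrm L}^2$.

For $\Psi_w\le0$, the inequality on $N_t$ becomes $|y_1-y_{-1}|\le-w_{t-1}$. Until the first tie, the equalities force $w$ to be the inverse probability weight of the optimal regime. This weight is positive along that regime, so reaching a tie makes the constraint infeasible. If no tie is reached, the same weight is balancing. ∎
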